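# Error Exponents of Undetected Eavesdropping on Mixed Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eavesdropper intercepts $n$ copies of one of two mixed states. The state she forwards, averaged over her outcomes, must be within trace distance $e^{-na}$ of the original. We study the exponent $E(a)$ at which her maximal leakage approaches one bit. It equals the quantum Chernoff distance $\xi$ for $a\le\xi$, and we give a single-letter formula for $a>\xi$. For almost every pair of states, and every noncommuting qubit pair, the formula is always an upper bound and is exact below an explicit critical value of $a$. That value is infinite when the supports intersect trivially. For every invertible noncommuting pair, $E$ is discontinuous at $\xi$, and we compute the jump. For the BB84 states with visibility $0.99\le\nu<1$, we obtain the whole curve. Their leakage tends to two bits if $a<\nu\ln(1+\nu)$ and to zero if $a>\nu\ln(1+\nu)$.

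## I. Introduction

Quantum communication is protected by the fact that an eavesdropper who learns about a signal also changes it. Fuchs and Peres [1] worked out this trade-off for two pure states. Real signals are mixed. Fuchs [2] posed the problem for two mixed states, with guessing error and trace distance among his figures of merit, and noted how little could be said quantitatively. Koashi and Imoto [3] characterized what can be learned at zero disturbance. For positive disturbance there are general bounds [4], [5], but we know of no exact trade-off for generic mixed states.

Farokhi and Kim [6] brought the question to privacy analysis through *gentle quantum leakage*, the maximal leakage to an eavesdropper who must avoid detection. They related it to incompatibility of the encoding and left open its behavior when several systems are intercepted. Without a detection threat, maximal leakage reduces to state discrimination, and many copies eventually leak everything [7]. The error of that discrimination decays at the Chernoff rate [8]–[10].

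In this paper, we determine how the detection threat changes this rate. Theorem 1 gives a single-letter formula, exact for generic pairs below a critical disturbance exponent. Theorem 2 shows that, for invertible noncommuting states, the rate drops discontinuously as soon as the disturbance exponent exceeds the Chernoff distance. Theorem 3 gives the whole curve for qubit ensembles under sufficiently weak depolarizing noise.

The proofs rest on one picture. Join eigenvectors $\phi$ and $\chi$ of the two states, with eigenvalues $p$ and $q$, when $\min(p,q)|\langle\phi|\chi\rangle|^2$ exceeds the permitted disturbance. Roughly, the eavesdropper can learn the connected component and nothing more. These weights are those of Nussbaum and Szkoła [9]. Our attack uses orthogonalization in order of eigenvalues, an idea from multiple hypothesis testing [10], [11]. Our converse starts from near-equality in data processing, in the spirit of [12], [13].

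Section II fixes notation. Section III treats pairs of states, and Section IV treats depolarized qubits. Section V evaluates the results for BB84, and Section VI lists what remains open.

## II. Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, and $\|\cdot\|_{\rm tr}$ for half the trace norm. Powers of positive operators are taken on their supports. The entropy $H$ and relative entropy $D$ are in nats. The letter $C$ denotes constants that may change between lines.

The Chernoff distance of two states is
$$\xi=-\ln\inf_{0<s<1}\operatorname{tr}\rho^s\sigma^{1-s}.$$
For finitely many states, the least sum of error probabilities in identifying $\rho_x^{\otimes n}$ has exponent equal to the smallest pairwise Chernoff distance [8]–[10].

We use Schur–Weyl duality [14], [15]. For a state $\rho$ on $\mathbb C^d$,
$$\rho^{\otimes n}\cong\bigoplus_\kappa\pi_\kappa(\rho)\otimes I_{d_\kappa},\qquad \frac{e^{nH(\kappa/n)}}{{\rm poly}(n)}\le d_\kappa\le e^{nH(\kappa/n)}.$$
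Here $\kappa$ ranges over Young diagrams with $n$ boxes and at most $d$ rows. The map $\pi_\kappa$ preserves products and adjoints. If $W\ge0$ has eigenvalues $\mu_1\ge\dots\ge\mu_d$, then $\|\pi_\kappa(W)\|=\prod_k\mu_k^{\kappa_k}$.

Discarding and restoring the maximally mixed factors are channels that do not depend on $\rho$. We may therefore replace $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ by
$$R=\bigoplus_\kappa R_\kappa,\quad S=\bigoplus_\kappa S_\kappa,\qquad R_\kappa=d_\kappa\pi_\kappa(\rho),\quad S_\kappa=d_\kappa\pi_\kappa(\sigma).$$
These states act in dimension $N\le(n+1)^{d^2}$. We always choose their eigenvectors inside the blocks.

## III. Gentle Leakage from Many Copies

Alice encodes $x\in\mathbb X$ as $\rho_x^{\otimes n}$. Eve applies an instrument $\{\Phi_y\}$, that is, a family of completely positive maps whose sum preserves trace. She keeps $y$ and forwards the system to Bob.

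**Definition 1.** The *disturbance* of an instrument is
$$\max_x\Big\|\sum_y\Phi_y(\rho_x^{\otimes n})-\rho_x^{\otimes n}\Big\|_{\rm tr}.$$
With the supremum taken over instruments of disturbance at most $\alpha$, the leakage is
$$\mathcal L_n(\alpha)=\sup\,\log_2\sum_y\max_x\operatorname{tr}\Phi_y(\rho_x^{\otimes n})=\log_2\big(|\mathbb X|-e_n(\alpha)\big).$$
Thus $e_n(\alpha)$ is the least sum of Eve's error probabilities in guessing $x$. The exponent $E(a)$ is the supremum of $\liminf_n-\frac1n\ln e_n(\alpha_n)$ over sequences $\alpha_n\le e^{-na+o(n)}$.

The disturbance is the best advantage with which Alice and Bob can detect Eve, since they do not see $y$.

**Remark 1.** The definition in [6] conditions on $y$, although the cloning argument there evaluates the averaged state used here. By convexity, a measurement that is $(\alpha,\delta)$-weakly gentle on each input has disturbance at most $\alpha+\delta$. Our upper bounds therefore apply to the leakage of [6]. Our lower bounds concern Definition 1 only.

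If $a\le\xi$, Eve can measure optimally and resend her guess. Her disturbance is then at most her error, so $E(a)=\xi$. The problem is the range $a>\xi$.

Fix distinct nonorthogonal states $\rho,\sigma$. For $s,t>0$, let $\mu_1(s,t)\ge\dots\ge\mu_r(s,t)$ be the nonzero eigenvalues of $\rho^{s/2}\sigma^t\rho^{s/2}$. Their number $r$ does not depend on $(s,t)$. Call the pair *regular* if these eigenvalues are distinct for all $s,t>0$. For a nonincreasing probability vector $\lambda$ of length $r$, define
$$
\begin{aligned}
\Psi_\lambda(s,t)&=\sum_k\lambda_k\ln\mu_k(s,t)+(s+t)H(\lambda),\\
J_\lambda(u,v)&=\sup_{s,t>0}\,[-\Psi_\lambda(s,t)-su-tv],\\
V_\lambda(a)&=\{(u,v):\max(u,v)+J_\lambda(u,v)<a\}.
\end{aligned}
$$
Letting $s,t\to0$ shows that $J_\lambda\ge0$. With $\inf\emptyset=\infty$, put
$$F(a)=\inf_\lambda\,\max\Big\{\inf_{(u,v)\in V_\lambda(a)}u,\ \inf_{(u,v)\in V_\lambda(a)}v\Big\}.\tag{1}$$
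Finally, let
$$\Gamma(s,t)=\max_\lambda\Psi_\lambda(s,t)=(s+t)\ln\sum_k\mu_k(s,t)^{1/(s+t)},\qquad \xi^\flat=\sup_{s,t>0}\frac{-\Gamma(s,t)}{s+t}.$$
The function $\Gamma$ is a reparametrization of the $\alpha$-$z$ Rényi divergences [16].

**Theorem 1 (Leakage–Detection Trade-off).** *For every pair, $E(a)\ge F(a)$ when $\xi<a<\xi^\flat$. For every regular pair, $E(a)\le F(a)$ for all $a>\xi$. Hence regular pairs satisfy*
$$E(a)=F(a),\qquad \xi<a<\xi^\flat.$$

**Remark 2 (Scope).** Every noncommuting qubit pair is regular, because $\mu_1=\mu_2$ would force $\sigma^t\propto\rho^{-s}$.

Almost every pair of given ranks is also regular. To see this, assume $\operatorname{rank}\rho\le\operatorname{rank}\sigma$, and fix $\sigma$ and a generic support for $\rho$. The compression $Y_t$ of $\sigma^t$ to that support is invertible. An irregular $\rho$ has the form $(Y_t^{-1/2}WY_t^{-1/2})^{1/s}$, where $W$ has a repeated eigenvalue. Such $W$ have codimension three, while $s$ and $t$ add only two parameters.

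If the supports intersect trivially, then $\mu_1$ is bounded away from one, and letting $s,t\to0$ gives $\xi^\flat=\infty$. Theorem 1 thus gives the whole curve for almost every pair whose ranks sum to at most $d$.

The link between (1) and the blocks is as follows. If $\kappa$ has more than $r$ rows, then $R_\kappa S_\kappa=0$. Otherwise, Section II gives
$$\|R_\kappa^{s/2}S_\kappa^{t/2}\|^2\le e^{n\Psi_{\kappa/n}(s,t)},\qquad \ln\operatorname{tr}R_\kappa^sS_\kappa^t=n\Psi_{\kappa/n}(s,t)+O(\ln n),\tag{2}$$
locally uniformly in $(s,t)$. The second relation shows that $\Psi_\lambda$, and hence $\Gamma$, is convex. By the first, unit eigenvectors $\phi$ of $R_\kappa$ and $\chi$ of $S_\kappa$, with eigenvalues $e^{-nu}$ and $e^{-nv}$, satisfy
$$|\langle\phi|\chi\rangle|^2\le e^{-nJ_{\kappa/n}(u,v)}.\tag{3}$$

We need two one-shot results, both proved in the Appendix. The first lets Eve read any labeling of nearly orthogonal eigenvectors that separates only pairs of small weight.

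**Lemma 1.** *Let $\{R_x\}_{x\in\mathbb X}$ be states on $\mathbb C^N$ with fixed eigenbases, let $L=N|\mathbb X|$, and let $\epsilon>0$. List the basis vectors with eigenvalue at least $\epsilon$ as $\phi_1,\dots,\phi_m$, with eigenvalues $p_1\ge\dots\ge p_m$. Give them labels $\ell_j$. Suppose that, for all $i<j$,*
$$|\langle\phi_i|\phi_j\rangle|\le\frac1{16L^2},\qquad\text{and}\qquad p_j|\langle\phi_i|\phi_j\rangle|^2\le\epsilon\ \text{ if }\ell_i\ne\ell_j.$$
*Then some instrument has disturbance at most $CL^3\epsilon$ and, on input $\phi_j$, returns $\ell_j$ with probability at least $1-4L^2\epsilon/p_j$.*

The second says that Eve must treat the two members of a pair of large weight alike.

**Lemma 2.** *Let a two-outcome instrument have disturbance at most $\alpha$ and error sum $e$ on states $R,S$ on $\mathbb C^N$. For each $T\ge2$, there are operators $0\le A,B\le I$, supported on the supports of $R$ and $S$ respectively, with these properties:*

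*(i) $\sqrt{\operatorname{tr}R(I-A)+\operatorname{tr}SB}\le\sqrt e+2\sqrt\alpha$.*

*(ii) If $R\phi=p\phi$ and $S\chi=q\chi$ for unit vectors $\phi,\chi$, then*
$$\min(p,q)\,|\langle\phi|A-B|\chi\rangle|^2\le N\alpha\exp(CT\ln T).$$

*(iii) For real $|s|\le T$, both $\|R^sAR^{-s}-A\|$ and $\|S^sBS^{-s}-B\|$ are at most $C|s|/T$.*

**Proposition 1 (Lower Bound).** *If $\xi<a<\xi^\flat$, then $E(a)\ge F(a)$.*

*Proof.* Let $\epsilon=e^{-na}$, and choose $s,t$ with $-\Gamma(s,t)>(s+t)a$. For $u,v\le a$ and every $\lambda$,
$$J_\lambda(u,v)\ge-\Gamma(s,t)-(s+t)a>0.$$
By (3), eigenvectors with eigenvalues at least $\epsilon$ have exponentially small overlaps. So the first hypothesis of Lemma 1 holds for large $n$.

Call an eigenvector *tied* if it belongs to a pair $\phi,\chi$ with $\min(p,q)|\langle\phi|\chi\rangle|^2>\epsilon$. Such a pair lies in one block $\kappa$, and (3) gives $(u,v)\in V_{\kappa/n}(a)$. By (1), in each block one of the two states has all its tied eigenvalues at most $e^{-nF(a)}$. Label all tied vectors of that block with the name of the other state. Label each untied vector with the name of its own state.

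Lemma 1 now gives disturbance ${\rm poly}(n)\epsilon$ and error at most $Ne^{-nF(a)}+{\rm poly}(n)\epsilon$. Thus $E(a)\ge\min\{a,F(a)\}$. Since $E(a)\le\xi<a$, the minimum is $F(a)$. ∎

For the converse, fix any instruments with disturbance at most $e^{-na+o(n)}$. Apply Lemma 2 with $T=n^{3/4}$, so that the right side of (ii) is at most $e^{-na+o(n)}$. Fix $\lambda$, and diagrams $\kappa=\kappa(n)$ with at most $r$ rows and $\kappa/n\to\lambda$. In the next two propositions, $R,S,A,B$ are compressed to this block. Compression preserves (ii) and (iii), and it can only decrease the left side of (i).

Call $(s,t)$ *active* if $\Psi_\lambda$ is differentiable there and $(u,v)=-\nabla\Psi_\lambda(s,t)$ lies in $V_\lambda(a)$. By convexity, at such a point
$$J_\lambda(u,v)=-\Psi_\lambda(s,t)-su-tv.\tag{4}$$
Put $M=R^{s/2}S^{t/2}/\|R^{s/2}S^{t/2}\|_2$. Let $\Pi_\delta$ be the spectral projector of $R$ for $[e^{-n(u+\delta)},e^{-n(u-\delta)}]$. Define $\Pi'_\delta$ likewise for $S$ and $v$.

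**Proposition 2.** *At an active point, $\|M-\Pi_\delta M\Pi'_\delta\|_2$ is exponentially small for each $\delta>0$, and*
$$\|AM-MB\|_2=O(1/T).$$
*For a regular pair, both estimates are uniform on compact sets of active points.*

*Proof.* In the two eigenbases, the squared moduli of the entries of $M$ form a distribution on pairs of eigenvalues $(p,q)$. By (2), the mean of $p^hq^{h'}$ is
$$\exp\big(n[\Psi_\lambda(s+h,t+h')-\Psi_\lambda(s,t)]+o(n)\big).$$
Markov's inequality, with small $h,h'$ of either sign, proves the first claim.

By (iii), $RAR^{-1}$ and $R^{-1}AR$ are bounded. Hence $\|(I-\Pi_{2\delta})A\Pi_\delta\|\le Ce^{-n\delta}$, and similarly for $B$. Up to an exponentially small error, $AM-MB$ therefore equals $\Pi_{2\delta}(AM-MB)\Pi'_{2\delta}$. By (iii) again, this is within $O(1/T)$ of
$$\Pi_{2\delta}R^{s/2}(A-B)S^{t/2}\Pi'_{2\delta}\big/\|R^{s/2}S^{t/2}\|_2.$$
By (ii), (2) and (4), the squared Hilbert–Schmidt norm of this operator is at most
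$$\exp\big(-n[a-\max(u,v)-J_\lambda(u,v)-O(\delta)]+o(n)\big).$$
This is exponentially small when $\delta$ is small. For a regular pair, $\Psi_\lambda$ is smooth, so all the estimates are locally uniform. ∎

The next step carries this local agreement between $A$ and $B$ across $V_\lambda(a)$.

**Proposition 3.** *Let the pair be regular, let $(u_0,v_0),(u_1,v_1)\in V_\lambda(a)$, and let $\delta>0$. There are numbers $\theta_n\in[0,1]$ and unit vectors $f,g$ with*
$$\|Af-\theta_nf\|\to0,\qquad\|Bg-\theta_ng\|\to0.$$
*Up to a vanishing error, $f$ lies in the spectral subspace $R\ge e^{-n(u_0+2\delta)}$, and $g$ lies in the spectral subspace $S\ge e^{-n(v_1+2\delta)}$.*

*Proof.* We may assume that $\delta$ is small. For $(u,v)$ on the segment between the two points, maximize
$$-\Psi_\lambda(s,t)-s(u+\delta)-t(v+\delta)+\delta\ln(st).$$
This function has negative definite Hessian. Since $J_\lambda(u,v)<\infty$, it tends to $-\infty$ at infinity and at the boundary. So the maximizer is unique and depends smoothly on $(u,v)$. At the maximizer,
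$$(u',v'):=-\nabla\Psi_\lambda=(u+\delta-\delta/s,\ v+\delta-\delta/t),\qquad J_\lambda(u',v')\le J_\lambda(u,v)+2\delta.$$
The function $\max(u,v)+J_\lambda(u,v)$ is convex, so it stays uniformly below $a$ on the segment. We thus obtain a smooth path of active points, indexed by $h\in[0,1]$. It has $u'\le u_0+\delta$ at $h=0$ and $v'\le v_1+\delta$ at $h=1$.

Along the path, $MM^\dagger$ is proportional to $\pi_\kappa(\rho^{s/2}\sigma^t\rho^{s/2})$. The ratios $\mu_{k+1}/\mu_k$ stay bounded away from one. The highest weight has multiplicity one, and every other weight differs from it by a sum of positive roots. Hence the top eigenvalue of $MM^\dagger$ is simple, with a relative gap bounded below. Weyl's character formula shows that $\operatorname{tr}MM^\dagger\le C\|MM^\dagger\|$, so $\|M\|$ is also bounded below.

Let $f_h$ be the top eigenvector and put $\theta(h)=\langle f_h|A|f_h\rangle$. By Proposition 2,
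$$[A,MM^\dagger]=(AM-MB)M^\dagger-M(AM-MB)^\dagger=O(1/T).$$
The gap now gives $\|Af_h-\theta(h)f_h\|=O(1/T)$. Since $A$ is Hermitian,
$$|\theta(h)-\theta(h')|\,|\langle f_h|f_{h'}\rangle|=O(1/T).\tag{5}$$

Let $U_h$ diagonalize $\rho^{s/2}\sigma^t\rho^{s/2}$ in decreasing order. Then $f_h$ is $\pi_\kappa(U_h)$ applied to the highest weight vector. With $\det_k$ denoting the leading principal minor of order $k$, we have [14]
$$|\langle f_h|f_{h'}\rangle|=\prod_{k\le r}|{\det}_k(U_h^\dagger U_{h'})|^{\kappa_k-\kappa_{k+1}}\ge\big(1-C(h-h')^2\big)^n$$
for nearby $h,h'$. The inequality holds because each squared modulus of a minor is smooth in $(h,h')$ and attains its maximum, one, at $h=h'$.

The path can therefore be crossed in $O(\sqrt n)$ steps, each with overlap at least $1/2$. By (5),
$$|\theta(0)-\theta(1)|=O(\sqrt n/T)\to0.$$
Take $\theta_n=\theta(0)$ and $f=f_0$, and take $g=M^\dagger f_1/\|M\|$ at $h=1$. Proposition 2 gives $Bg=\theta(1)g+O(1/T)$. Together with the lower bound on $\|M\|$, it also gives the stated spectral locations. ∎

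*Proof of Theorem 1.* The lower bound is Proposition 1. For the upper bound, Proposition 3 gives
$$\operatorname{tr}R(I-A)\ge e^{-n(u_0+2\delta)}(1-\theta_n-o(1)),\qquad \operatorname{tr}SB\ge e^{-n(v_1+2\delta)}(\theta_n-o(1)).$$
One of $\theta_n$ and $1-\theta_n$ is at least $1/2$. Since $u_0,v_1<a$, the disturbance term in (i) is negligible for small $\delta$. Hence $E(a)\le\max(u_0,v_1)+2\delta$. Let $\delta\to0$, and optimize over the two points and $\lambda$. ∎

For commuting states, Eve can measure in a common eigenbasis without disturbance, so $E(a)=\xi$ for all $a$. The next theorem shows that incompatibility produces a jump. It does not need regularity.

**Theorem 2 (Discontinuity).** *Let $\rho,\sigma$ be invertible and noncommuting. Let $s\in(0,1)$ attain the Chernoff distance, and put $t=1-s$ and $\tau=\rho^{s/2}\sigma^t\rho^{s/2}/\operatorname{tr}\rho^s\sigma^t$. Then $\xi^\flat>\xi$, and*
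$$\lim_{a\downarrow\xi}E(a)=D(\tau\|\rho)<\xi=E(\xi).$$

*Proof.* Write $\zeta=D(\tau\|\rho)$. The function $\Gamma$ is smooth, and differentiation gives $\partial_s\Gamma(s,t)=-\zeta$. Since $s$ minimizes $\Gamma(s,1-s)$, also $\partial_t\Gamma(s,t)=-\zeta$.

Put $\xi'=-2\Gamma(s/2,t/2)=-\ln\operatorname{tr}(\rho^{s/2}\sigma^{t/2})^2$. Then
$$e^{-\xi}-e^{-\xi'}=\tfrac12\|[\rho^{s/2},\sigma^{t/2}]\|_2^2>0,$$
so $\xi^\flat\ge\xi'>\xi$. Convexity gives $\Gamma(s/2,t/2)\ge-\xi+\zeta/2$, that is, $\zeta\le2\xi-\xi'<\xi$.

Let $\lambda$ be the spectrum of $\tau$. The convex function $\Psi_\lambda$ lies below $\Gamma$ and touches it at $(s,t)$, so it is differentiable there with the same gradient. Thus $\zeta+J_\lambda(\zeta,\zeta)=\xi$, and $(s,t)$ is active for every $a>\xi$. Proposition 2 gives
$$\operatorname{tr}(I-A)MM^\dagger+\operatorname{tr}BM^\dagger M\to1.$$
We have $\Pi_\delta MM^\dagger\Pi_\delta\le e^{n(\zeta+\delta)}R$, and similarly for $S$. Hence
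$$\operatorname{tr}R(I-A)+\operatorname{tr}SB\ge(1-o(1))e^{-n(\zeta+\delta)},$$
and (i) yields $E(a)\le\zeta$.

Conversely, let $(u,v)\in V_\lambda(a)$ for any $\lambda$, and let $h>0$. Using $\max(u,v)\ge su+tv$ and the point $(s+h,t)$ in the definition of $J_\lambda$, we get
$$u>\frac{-\Gamma(s+h,t)-a}{h}.$$
Letting $a\downarrow\xi$ and then $h\downarrow0$ gives $\liminf_{a\downarrow\xi}F(a)\ge\zeta$. Proposition 1 completes the proof. ∎

## IV. Depolarized Qubits

Consider finitely many distinct qubit states
$$\rho_x=\nu|\psi_x\rangle\langle\psi_x|+(1-\nu)I/2,\qquad 0<\nu<1.$$
Assume that $c=\max_{x\ne x'}|\langle\psi_x|\psi_{x'}\rangle|$ is positive, and call a pair *closest* if it attains this maximum. Let $\xi,\xi^\flat,\Gamma,F$ refer to a closest pair. Put
$$p_\pm=\frac{1\pm\nu}2,\qquad b=\frac{p_-}{p_+},\qquad k=c^2+b(1-c^2),\qquad a^*=-\nu\ln k.$$
The number $a^*$ is Keyl's state estimation rate function [14], evaluated at a closest pair.

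**Theorem 3.** *For this ensemble, the following statements hold.*

*(a) $E(a)=\xi$ for $a\le\xi$, and $E(a)=F(a)$ for $\xi<a<\xi^\flat$.*

*(b) For $\xi<a<a^*$,*
$$F(a)=\sup_{0<t\le1<s+t}\frac{-\Gamma(s,t)-a}{s+t-1}>0.\tag{6}$$
*Consequently, $\mathcal L_n(e^{-na})\to\log_2|\mathbb X|$ whenever $a<\min(a^*,\xi^\flat)$.*

*(c) If $a>a^*$, then $E(a)=0$. If, in addition, the closest pairs form a connected graph on $\mathbb X$, then $\mathcal L_n(e^{-na})\to0$.*

*(d) For fixed $c$ and $\nu$ close enough to one, $a^*<\xi^\flat$. In that case $E(a)$ is determined for every $a$.*

*Proof.* (a) For a pair in the ensemble, $\mu_1\mu_2$ does not depend on the overlap, while $\mu_1+\mu_2$ increases with it. Hence $\Psi_\lambda$ is largest for a closest pair. In particular, $\xi$ is the smallest Chernoff distance, which settles $a\le\xi$.

For $a>\xi$, the upper bound follows by restricting to a closest pair. For the lower bound, note that $\mu_j(s,t)=\mu_j(t,s)$, so $V_\lambda(a)$ is symmetric. In the proof of Proposition 1, every tied eigenvalue of every state is therefore at most $e^{-nF(a)}$. Give all tied vectors one label, give the others the names of their states, and apply Lemma 1.

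(b) For $t\le1$, we have $\max(u,v)\ge(1-t)u+tv$. So every $(u,v)\in V_\lambda(a)$ satisfies $a>-\Gamma(s,t)-(s+t-1)u$. This shows that $F(a)$ is at least the supremum in (6).

As $s\to\infty$, we have $\mu_1(s,1)\sim kp_+^{s+1}$ and $\mu_2(s,1)\sim p_-^{s+1}/k$. Hence $-\Gamma(s,1)\to a^*$, and the supremum is positive.

For the reverse inequality, move $(s,t)$ from $(\frac12,\frac12)$ to $(1,1)$ along the diagonal, and then increase $s$ with $t=1$. Take $(u,v)=-\nabla\Gamma$, and take the $\lambda$ that attains $\Gamma$. Symmetry and convexity give $u=v$ on the first part and $u\le v$ on the second. On both parts,
$$\max(u,v)+J_\lambda(u,v)=-\Gamma(s,t)-(s+t-1)u.$$
This continuous quantity starts at $\xi$. It tends to $a^*$, because $s\,\partial_s\Gamma(s,1)\to0$ for a convex function with a finite limit. Approaching the first point where it equals $a$ gives $F(a)\le(-\Gamma-a)/(s+t-1)$ at that point. This proves (6). The limit of the leakage follows by applying (a) at a slightly larger exponent.

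(c) Fix a closest pair and any two-outcome instruments with disturbance at most $e^{-na+o(n)}$. We show that their error sum is at least $1-o(1)$.

In block $\kappa$, put $m=\kappa_1-\kappa_2$. Both states have simple eigenvalues $q_j=q_0b^j$ for $0\le j\le m$, with eigenvectors $\phi_j$ and $\chi_j$. By the last paragraph of the Appendix, we may take $A$ diagonal in $(\phi_j)$ and $B$ diagonal in $(\chi_j)$.

Call a block *typical* if $|m/n-\nu|\le n^{-1/4}$. By Section II, typical blocks carry weight $1-o(1)$, and in them $q_0=e^{-o(n)}$. Fix any sequence of typical blocks. Then
$$|\langle\phi_0|\chi_j\rangle|^2=\binom mj c^{2(m-j)}(1-c^2)^j,\qquad \sum_jq_j|\langle\phi_0|\chi_j\rangle|^2=q_0k^m=e^{-na^*+o(n)}.$$
Let $j^*$ index the largest term of this sum. The ratio $j^*/m$ converges to a point of $(0,1)$.

The operator $\sum_jj|\chi_j\rangle\langle\chi_j|$ is a shifted spin component. It is tridiagonal in $(\phi_i)$, with nonzero off-diagonal entries. Hence
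$$\langle\chi_j|\phi_i\rangle=P_i(j)\langle\chi_j|\phi_0\rangle$$
for a polynomial $P_i$ of degree $i$, and normalization gives $\max_j|P_i(j)|\ge1$.

Let $i\le\delta n$, with $\delta$ small. Lagrange interpolation at $j^*,\dots,j^*+i$ shows that one of these nodes satisfies
$$|P_i(j)|\ge i!/(2m)^i\ge(\delta/2e)^{\delta n}.$$
By Stirling's formula, moving from $j^*$ to this node costs at most a factor $e^{O(\delta)n}$ in the sum above. So both $q_j|\langle\phi_0|\chi_j\rangle|^2$ and $q_j|\langle\phi_i|\chi_j\rangle|^2$ exceed $e^{-na'}$ for a fixed $a'<a$. As $i<j$, property (ii) shows that $A_{00}$ and $A_{ii}$ are both exponentially close to $B_{jj}$. Thus $A_{ii}=A_{00}+o(1)$ uniformly for $i\le\delta n$. By symmetry, the same holds for $B$.

Let $\lambda=(p_+,p_-)$ and $v^*=\lim-\frac1n\ln q_{j^*}$. Apply (3) to $\phi_0$ and $\chi_{j^*}$. Since $J$ is lower semicontinuous in $(\lambda,u,v)$, we get $(0,v^*)\in V_\lambda(a)$, and by symmetry $(v^*,0)\in V_\lambda(a)$. Proposition 3, applied to these points with a sufficiently small tolerance, gives $A_{00}-B_{00}\to0$. Therefore
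$$\operatorname{tr}R_\kappa(I-A)+\operatorname{tr}S_\kappa B=(1+o(1))\operatorname{tr}R_\kappa.$$
The sequence of blocks was arbitrary, so this holds uniformly over typical blocks. Summing over them and using (i) shows that the error sum is at least $1-o(1)$.

It follows that $E(a)=0$. It also follows that Eve's outcome distributions for a closest pair have vanishing total variation distance. Connectivity extends this to all pairs, so the leakage tends to zero.

(d) Write $\nu=\tanh\beta$. The Lie–Trotter formula, with $s=t\to0$, gives
$$\xi^\flat\ge-\ln\operatorname{tr}e^{(\ln\rho+\ln\sigma)/2}=\ln\frac{\cosh\beta}{\cosh c\beta}.\tag{7}$$
The right side increases to infinity with $\beta$, while $a^*\le-\ln c^2$. ∎

## V. Numerical Example

Take the BB84 states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$, which are the example in [6], with visibility $\nu$. Here $c^2=1/2$, and the closest pairs form a cycle. We have
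$$\xi=\ln\frac{2}{1+\sqrt{1-\nu^2}},\qquad a^*=\nu\ln(1+\nu).$$
For $0.99\le\nu<1$, inequality (7) gives $\xi^\flat>0.75>\ln2>a^*$. Theorem 3 therefore gives the whole curve, and
$$\lim_{n\to\infty}\mathcal L_n(e^{-na})=\begin{cases}2,&a<\nu\ln(1+\nu),\\0,&a>\nu\ln(1+\nu).\end{cases}$$
The second case holds for every $0<\nu<1$. The table shows rounded values for $\nu=0.99$.

| Disturbance exponent $a$ | Eve's exponent $E(a)$ |
|---|---|
| at most $\xi=0.561$ | $0.561$ |
| just above $\xi$ | $0.275$ |
| $0.646$ | $0.027$ |
| above $a^*=0.681$ | $0$ |

An arbitrarily small increase of $a$ past the Chernoff distance costs Eve about half of her exponent.

## VI. Conclusions and Future Work

We determined the many-copy trade-off between leakage and detection for regular pairs of mixed states below a critical exponent. The result covers all exponents for regular pairs with trivially intersecting supports and for weakly depolarized qubit ensembles.

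Three questions remain. For general regular pairs and $a\ge\xi^\flat$, we prove only the upper bound, and it may not be tight. For irregular pairs, such as direct sums, additional conserved quantities may let Eve exceed (1). Finally, we have not determined the achievable exponents when gentleness is required separately for each outcome.

## Appendix: Proofs of the Lemmas

### Proof of Lemma 1

Put $\eta=1/(16L^2)$ and $\delta_j=\sqrt{\epsilon/p_j}$, so that $\delta_j$ is nondecreasing. Let $G$ be the Gram matrix of the vectors $\phi_j$, and let $G_0$ be that of the vectors $\phi_j\otimes|\ell_j\rangle$. Their Cholesky factorizations give an upper triangular matrix $Z$, with real diagonal, such that
$$(I+Z)^\dagger G_0(I+Z)=G.$$

We first bound $\|Z\|$. If $I+Y$ is the Cholesky factor of $I+\Delta$, then $\sqrt2\|Y\|_2\le\|\Delta\|_2+\|Y\|_2^2$. By continuity along the segment from $0$ to $\Delta$, this gives $\|Y\|_2\le\|\Delta\|_2$ whenever $\|\Delta\|_2\le1/4$. Both Cholesky factors are therefore within $m\eta$ of $I$, and $\|Z\|\le3m\eta$.

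With $W=G_0-I$,
$$Z+Z^\dagger=(G-G_0)-WZ-Z^\dagger W-Z^\dagger G_0Z.\tag{8}$$
Consider an entry with $i\le j$. The left side is $Z_{ij}$, or $2Z_{jj}$ on the diagonal. The first term on the right has modulus at most $\delta_j$. If $\theta=\max_{i\le j}|Z_{ij}|/\delta_j$, the other three total at most $8m^2\eta\theta\delta_j\le\theta\delta_j/2$. Hence $\theta\le2$.

Now suppose also that $\ell_i=\ell_j$. The first term of (8) vanishes. The next two involve only entries of $Z$ between equal labels. The last is at most $8m\delta_j^2$. So $\theta'=\max_{\ell_i=\ell_j}|Z_{ij}|/\delta_j^2$ satisfies $\theta'\le\theta'/2+8m$, which gives $\theta'\le16m$.

The map
$$\phi_j\mapsto\phi_j\otimes|\ell_j\rangle+\sum_{i\le j}Z_{ij}\,\phi_i\otimes|\ell_i\rangle$$
preserves inner products. Extend it to an isometry by appending a fixed label on the orthogonal complement, and then measure the label.

On input $\phi_j$, the component with label $\ell_j$ differs from $\phi_j$ by at most $16m^2\delta_j^2$ in norm. The other components have total squared norm at most $4m^2\delta_j^2$. This proves the probability bound, and it shows that the forwarded state is within $Cm^2\epsilon/p_j$ of $|\phi_j\rangle\langle\phi_j|$. Summing with weights $p_j$ bounds the disturbance, since the unlisted eigenvectors have total weight at most $N\epsilon$. ∎

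### Proof of Lemma 2

Let outcome $0$ be the guess $R$. Put $\tilde R=(\Phi_0+\Phi_1)(R)$, and define $\tilde S$ likewise. There are $0\le A_0,B_0\le I$ with
$$\Phi_0(R)=\tilde R^{1/2}A_0\tilde R^{1/2},\qquad\Phi_0(S)=\tilde S^{1/2}B_0\tilde S^{1/2}.$$
The Powers–Størmer inequality [17] gives
$$\|\tilde R^{1/2}-R^{1/2}\|_2^2\le2\alpha,\qquad\|\tilde S^{1/2}-S^{1/2}\|_2^2\le2\alpha.\tag{9}$$
Let $\gamma$ be the probability density proportional to $\exp(-\cosh(\omega/T))$, and set
$$A=\int\gamma(\omega)R^{{\rm i}\omega}A_0R^{-{\rm i}\omega}d\omega,\qquad B=\int\gamma(\omega)S^{{\rm i}\omega}B_0S^{-{\rm i}\omega}d\omega.$$

Property (i) holds for $A_0,B_0$ by (9) and the triangle inequality, and the averaging leaves its traces unchanged. For (iii), a contour shift shows that $R^sAR^{-s}$ is the same integral with kernel $\gamma(\omega+{\rm i}s)$. For $|s|\le T$, this kernel is within $C|s|/T$ of $\gamma$ in $L^1$. The same argument applies to $B$.

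For (ii), we may assume that $p,q>0$ and $\eta:=\alpha/\min(p,q)\le1$. For real $w$, put $P=e^{-w/2}R/p$ and $Q=e^{w/2}S/q$. Consider the convex function
$$h(K)=\operatorname{tr}PKK^\dagger+\operatorname{tr}Q(I-K)^\dagger(I-K).$$
It is minimized when $PK=(I-K)Q$. In terms of the spectral decompositions $P=\sum_iP_i\Pi_i$ and $Q=\sum_jQ_j\Pi'_j$, a minimizer is
$$K=\sum_{i,j}\frac{Q_j}{P_i+Q_j}\Pi_i\Pi'_j,$$
with $0/0=0$. Both $\|K\|_2^2$ and $\|I-K\|_2^2$ are at most $N$.

Define $h_y$ as $h$ with $P,Q$ replaced by $\Phi_y(P),\Phi_y(Q)$. The Schwarz inequality for unital completely positive maps gives, for all $K_0,K_1$,
$$h_0(K_0)+h_1(K_1)\ge h\big(\Phi_0^*(K_0)+\Phi_1^*(K_1)\big)\ge h(K).$$
The disturbance bound gives $h_0(K)+h_1(K)\le h(K)+4N\eta e^{|w|/2}$. Hence, for all complex $z$,
$$h_0(K+z|\phi\rangle\langle\chi|)\ge h_0(K)-4N\eta e^{|w|/2}.$$
The left side is quadratic in $z$, with leading coefficient at most $6e^{|w|/2}$. Minimizing over $z$ yields
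$$\big|\langle\phi|\Phi_0(P)K-(I-K)\Phi_0(Q)|\chi\rangle\big|\le\sqrt{24N\eta}\,e^{|w|/2}.\tag{10}$$

We have $K\chi=e^{w/2}(P+e^{w/2})^{-1}\chi$. So $\|K\chi\|\le1$, and both $\|P^{1/2}K\chi\|$ and $\|P^{1/2}\phi\|$ are at most $e^{|w|/4}$. By (9), replacing $\Phi_0(P)$ in (10) by $P^{1/2}A_0P^{1/2}$ costs at most $C\sqrt\eta\,e^{|w|/2}$. The same holds for $Q$.

Let $p_i,q_j$ be the positive eigenvalues of $R,S$. After the two replacements, twice the matrix element in (10) equals
$$\sum_i\operatorname{sech}\frac{w+\ln(p/p_i)}2\langle\phi|A_0\Pi_i|\chi\rangle-\sum_j\operatorname{sech}\frac{w+\ln(q_j/q)}2\langle\phi|\Pi'_jB_0|\chi\rangle.$$
Put $\Delta(\omega)=\langle\phi|R^{{\rm i}\omega}A_0R^{-{\rm i}\omega}-S^{{\rm i}\omega}B_0S^{-{\rm i}\omega}|\chi\rangle$. Since $\operatorname{sech}(x/2)=\int\operatorname{sech}(\pi\omega)e^{{\rm i}\omega x}d\omega$, we obtain
$$\Big|\int\operatorname{sech}(\pi\omega)e^{{\rm i}\omega w}\Delta(\omega)\,d\omega\Big|\le C\sqrt{N\eta}\,e^{|w|/2}.\tag{11}$$

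By Fourier inversion, write $\gamma(\omega)\cosh(\pi\omega)=\int g(w)e^{{\rm i}\omega w}dw$. Shift the contour in the formula for $g$ by $\pm{\rm i}$. Since
$$\operatorname{Re}\cosh\big((\omega\pm{\rm i})/T\big)\ge\tfrac12\cosh(\omega/T),$$
this gives $|g(w)|\le\exp(CT\ln T-|w|)$. Integrating (11) against $|g|$ shows that
$$|\langle\phi|A-B|\chi\rangle|=\Big|\int\gamma(\omega)\Delta(\omega)\,d\omega\Big|\le\sqrt{N\eta}\,\exp(CT\ln T).$$
This proves (ii). ∎

The proof is unchanged, apart from constants, if $\gamma$ is averaged over translations in a fixed bounded interval. In Section IV, averaging over $[0,2\pi/|\ln b|]$ makes the compressions of $A$ and $B$ to each block diagonal in the respective eigenbases.
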